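# PRESOLVING DYNAMIC DISCRETE CHOICE MODELS WITH ANALYTIC SHOCKS: TWO HIDDEN LAYERS ATTAIN THE OPTIMAL ACCURACY EXPONENT AND ONE DOES NOT

Claude

*Autonomous unpublished manuscript*

□ *A dynamic discrete choice model can be solved once, before estimation, by approximating its expected value function over the whole parameter space. This article determines how the cost of doing so grows with accuracy. Suppose that utility is bounded and linear in $p$ inputs, that the transition law does not depend on these inputs, and that the i.i.d. shocks have an analytic surplus function, as in logit and probit models. The state space is arbitrary. Let $\beta$ be the discount factor and $b$ the growth rate of the number of states reachable along one shock history. For every $\gamma>\gamma^*=\max\{2,\log b/\log(1/\beta)\}$ and every state, simulation alone produces a logistic network with two hidden layers, $O(p\epsilon^{-\gamma})$ neurons, and error at most $\epsilon$ uniformly in the inputs. For stopping and replacement models, $\gamma^*=2$ at every discount factor. No encoding of size polynomial in $p$ attains an exponent below $\gamma^*$ at all utility scales. With one hidden layer, the required exponent is unbounded as the utility scale grows, whatever the activation function and the weights. The constants in the upper bound do not depend on the state space, but they are too large for practical use.*

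**Keywords** Artificial neural network; Curse of dimensionality; Depth separation; Dynamic discrete choice model; Monte Carlo.

**JEL Classification** C35; C45; C61; C63.

## 1. INTRODUCTION

Dynamic discrete choice models (DDCMs) describe forward-looking agents who choose repeatedly among a few alternatives. They are standard tools for studying equipment replacement (Rust, 1987), patent renewal (Pakes, 1986), and careers (Keane and Wolpin, 1997). Their likelihood involves the solution of a dynamic program (DP), which changes with every parameter value. With random coefficients it also changes with every individual.

Norets (2012) proposed taking the DP out of the estimation loop. One fits an artificial neural network (ANN) to the expected value function, regarded as a function of parameters and states, and then uses the network in a posterior simulator. The error must be small uniformly, since the simulator may visit any input. That article argues that networks should handle many inputs better than fixed bases such as polynomials. Its theory is a consistency statement, without a rate, for one hidden layer fitted by global least squares. Its experiments use two hidden layers. It leaves open how large the network must be, how many layers it needs, and whether it can be found without global optimization. Rawat and Rust (2026) raise the last concern again.

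The usual justification for networks, Barron's (1993) theorem, needs a bound on a Fourier norm of the target. Feng and Lu (2025) obtain such bounds for continuous-time control problems with sufficiently strong discounting. For discrete choices, the closest results are those of Gonon (2022), on finite-horizon stopping, and Jentzen et al. (2025), on infinite-horizon problems. They need no utility shocks and give networks of size polynomial in the dimension and in $1/\epsilon$. The error is measured in $L^2$, the depth grows with the horizon or the accuracy, and the optimal exponent is not identified.

A related literature studies the cost of solving the DP at one parameter value; see Rust (1997) and the qualification by Bray (2022). For logit shocks, Grill et al. (2019) estimate one value with $\tilde O(\epsilon^{-4})$ simulations on any state space. Belomestny (2026) finds exact exponents under continuity conditions on the transitions. His results, and those of Bubeck and Munos (2010) on open-loop planning, have a threshold of the form $b\beta^2=1$, which also appears below. Here a single sample must serve all parameter values.

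This article answers the three questions for models with bounded linear utility and analytic shocks.

1. Two hidden layers and $O(p\epsilon^{-\gamma})$ neurons suffice in the sup norm, for every $\gamma>\gamma^*$. The weights are computed by simulation, without training (Theorem 1). The same exponent holds for nonlinear Lipschitz dynamics if the network is fed with simulated utility indices (Theorem 2).
2. No encoding of size polynomial in $p$ has an exponent below $\gamma^*$ at all utility scales. Bases chosen without reference to the model need more than polynomially many terms (Theorem 3).
3. With one hidden layer no exponent works at all utility scales, even for optimal stopping (Theorem 4).

The main step is to write the solution of an infinitely nested Bellman equation, up to any error, as the mean of a random *product* of functions of boundedly many linear indices. The first hidden layer computes the logarithms of the factors, and the second exponentiates their sum. Several ingredients are borrowed: expansion around a coarse solution (Grill et al., 2019), Bernstein polynomials for simulating a function of a mean (Nacu and Peres, 2005), the Poisson estimator (Beskos et al., 2006), and sampling of neurons (Barron, 1993). Theorem 4 uses radial targets, as do Konovalov et al. (2008), Eldan and Shamir (2016), and Safran et al. (2019). Its rank argument is in the spirit of Nisan and Wigderson (1997).

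Section 2 sets up the model. Section 3 constructs the network. Section 4 proves the lower bounds.

## 2. DDCM AND PRESOLVING

An agent in state $s\in S$ chooses an alternative $j\in\{1,\dots,K\}$ and moves to $T_j(s,\xi)$. The innovations $\xi$ are i.i.d., $S$ is any measurable space, and all primitives are measurable. The model depends on an *input* $x$ in a compact set $X\subset\mathbb R^p$. Neither $T_j$ nor the law of $\xi$ depends on $x$. Write
$$P_jf(s;x)=Ef(T_j(s,\xi);x),\qquad P=(P_1,\dots,P_K).$$

Alternative $j$ pays $u_j(s;x)+v_j$, where the shock vector $v$ is integrable, i.i.d. over time, and independent of the innovations. The surplus function is $G(q)=E\max_j(q_j+v_j)$, normalized so that $G(0)=0$. The ex ante value function solves
$$V(s;x)=G\big(u(s;x)+\beta PV(s;x)\big),\qquad 0<\beta<1. \tag{1}$$
Call the model *standard* if $G$ is real analytic, each $u_j(s;\cdot)$ is linear, and $|u_j|\le R$. The surplus is analytic for logit, nested logit, and probit shocks. It is also analytic for any shock with an independent nondegenerate normal component.

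The upper bound holds for the more general equation
$$V(s;x)=\Phi_s\big(z_s(x),PV(s;x)\big), \tag{2}$$
where $z_s(x)$ is a vector of $k$ *indices*.

**Assumption 1.** There are $h,\beta,\varrho\in(0,1)$ and $M<\infty$ such that the following hold for all $s$. The indices lie in $[-h,h]^k$. On the cube $[-1,1]^{k+K}$, the function $\Phi_s(z,q)$ is real and satisfies
$$|\Phi_s|\le h,\qquad \sum_j|\partial\Phi_s/\partial q_j|\le\beta .$$
It extends holomorphically, with $|\Phi_s|\le M$, to the complex points within sup-distance $3\varrho$ of the cube.

By contraction, (2) has a unique solution with $|V|\le h$.

Fix an initial state and innovations $\xi_1,\dots,\xi_t$, and count the distinct states reached by the $K^t$ sequences of alternatives. Let $N_t$ be the largest possible count.

**Assumption 2.** There are $A,b\ge1$ with $N_t\le Ab^t$ for all $t$.

**Assumption 3.** The indices are linear: $z_s(x)=W_sx$.

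A standard model satisfies Assumptions 1 and 3 when values are measured in units of $R'=4R/(1-\beta)$. Take $z_s=u(s;\cdot)/2R$, $\Phi_s(z,q)=G(2Rz+\beta R'q)/R'$, and $h=(1+\beta)/2$. The general form also allows the discount factor to depend on an index.

Assumption 2 always holds with $b=K$, and exogenous state variables do not affect $N_t$. In a stopping problem $N_t\le2$. In Rust's replacement model the state is determined by the innovations and the date of the last replacement, so $N_t\le t+1$. If the endogenous state is a vector of experience counts, $N_t$ is polynomial in $t$. In these cases every $b>1$ is admissible, and the exponent
$$\gamma^*=\max\Big\{2,\ \frac{\log b}{\log(1/\beta)}\Big\} \tag{3}$$
can be taken equal to 2.

The input may contain states as well as parameters $\theta$. Suppose that a bounded vector $y$, such as serially correlated unobservables or common shocks, follows a known affine autoregression. Include in $s$ the affine map that takes the initial value $y_0$ to the current value. If utility is linear in $(y,\theta)$, it is then linear in $x=(1,y_0,\theta)$. If it is bilinear, add the products of $y_0$ and $\theta$ to the input.

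Fix a state $s$. The target $F:X\to\mathbb R$ is $V(s;\cdot)$, an expected value function $P_jV(s;\cdot)$, or a difference of two expected value functions. Throughout, $\|\cdot\|$ is the sup norm.

## 3. FEEDFORWARD ANN WITH TWO HIDDEN LAYERS

### 3.1. Definitions and Main Result

A hidden neuron applies $\sigma(y)=1/(1+e^{-y})$ to an affine function of the outputs of the preceding layer. The output of the network is an affine function of the last hidden layer.

Computation is counted in the real-number model. Each of the following is one operation:

- an arithmetic operation, a comparison, or an evaluation of an elementary function;
- a draw of $\xi$, or a draw from one of a few fixed explicit distributions;
- a transition $T_j(s,\xi)$, or a test of equality of two states;
- reading an entry of $W_s$, or evaluating $\Phi_s$ or its gradient at a complex point.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\gamma>\gamma^*$. There is a constant $C$, depending only on $\gamma,k,K$ and the constants in Assumptions 1 and 2, with the following property. For every $\epsilon\in(0,1/2)$, a randomized algorithm with at most $Cp^2\epsilon^{-\gamma}$ operations returns a network $\widehat F$ with two hidden layers such that*
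$$\Pr\big(\|F-\widehat F\|\le\epsilon\big)\ge1-\epsilon .$$
*The network has at most $Cp\epsilon^{-\gamma}$ neurons and $Cp^2\epsilon^{-\gamma}$ nonzero weights. The arguments of its first-layer neurons on $X$, and all its later weights, are bounded by $C\epsilon^{-C}$.*

**Theorem 2.** *Keep Assumptions 1 and 2, and let $\gamma>\gamma^*$. In place of Assumption 3, suppose that $X$ lies in the unit ball of some norm. Suppose also that, for some $L\ge2$, $z_{s'}$ is $L^{t+1}$-Lipschitz from that norm to the sup norm whenever $s'$ is reachable from $s$ in $t$ transitions. Then the same accuracy and probability are attained by a network with two hidden layers whose inputs are the indices $z_{s'}(x)$ of simulated states. The numbers of simulated transitions, neurons, and nonzero weights are at most $Cp\epsilon^{-\gamma}\log L$.*

Theorem 2 covers parameter-dependent Lipschitz dynamics $y'=\mathcal T(y,\theta,j,\xi)$. Take $x=(y_0,\theta)$ and let $s$ record the map from $x$ to the current $y$. If $\mathcal T$ and the indices are themselves networks, attaching one copy per simulated transition gives a deeper network in $x$ with the same exponent. No condition links $L$ to $\beta$.

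The proofs occupy Sections 3.2–3.4. Fix $\gamma_0\in(\gamma^*,\gamma)$ and put $\kappa=1/(\gamma_0-1)$, so that
$$0<\kappa<1,\qquad \frac{\kappa}{1+\kappa}=\frac1{\gamma_0},\qquad b^{1/\gamma_0}\beta<1 .$$
Fix also an integer $r$ that is large in terms of $\gamma-\gamma_0$.

### 3.2. Random Products

A *local function* has the form
$$x\mapsto\phi\big(z_{s_1}(x),\dots,z_{s_m}(x)\big),$$
where $\phi$ is infinitely differentiable on $[-1,1]^{km}$. Bounds on local functions are meant on this whole cube. All local functions below come from one family in which $m$, and the derivatives of $\phi$ of each given order, are uniformly bounded. A *step* is a computation with a bounded number of operations.

The family and the length of a step will depend on two integers, $\ell$ and $n$, that are fixed in Section 3.3. It is essential that the constants in Lemmas 1 and 2 do not depend on them.

An *estimator* of $f:X\to\mathbb C$ is a random procedure that stops after $\tau$ steps and returns a function
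$$Y=\bar Y\,y_1y_2\cdots\qquad\text{with}\qquad EY(x)=f(x)\ \text{ for all }x .$$
Here $\bar Y\ge0$ is a number and there are at most $\tau$ factors. Each factor has modulus at most one, and is either a constant or the exponential of a local function. The procedure does not see $x$.

Write $[f]\le c$ if $f$ has an estimator with
$$\sup_x E\big\{|Y(x)|\,\bar Y^{\kappa}(1+\tau)^r\big\}\le c^{1+\kappa}. \tag{4}$$
For a function of $(s,x)$, the bound is required for every $s$. We have $[1]\le1$, and multiplying $f$ by a positive number multiplies $c$ by that number. Let $C_0=2^{r+1}$.

**Lemma 1.**

*(a) If $[f]\le c$, then $E\{|Y(x)|(1+\tau)^{r/2}\}\le c$ for every $x$. In particular $\|f\|\le c$.*

*(b) If $[f_1]\le c_1$ and $[f_2]\le c_2$, then $[f_1f_2]\le c_1c_2$.*

*(c) Let $(\pi_i)$ be a probability distribution that can be sampled in one step. If $[f_i]\le c\pi_i$ and $a_i$ are constants with $|a_i|\le1$, then $[\sum_i a_if_i]\le C_0c$.*

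*(d) Suppose that one step draws real local functions $\omega_1,\dots,\omega_N$ with $\sum_i|\omega_i|\le1$, together with functions $f_1,\dots,f_N$ satisfying $[f_i]\le c$. Then*
$$\Big[E\sum_i\omega_if_i\Big]\le C_0N^{1/\gamma_0}c .$$
*In particular, $[f]\le c$ implies $[P_jf]\le C_0c$.*

*Proof.* (a) Since $|Y|\le\bar Y$ and $\kappa<1$, the moment of order $1+\kappa$ of $|Y|(1+\tau)^{r/2}$ is at most $c^{1+\kappa}$.

(b) Multiply independent estimators and use $1+\tau_1+\tau_2\le(1+\tau_1)(1+\tau_2)$.

(c) Draw $i$ from $\pi$ and return $a_iY_i/\pi_i$, with $\bar Y=\bar Y_i/\pi_i$. The expectation in (4) is at most
$$2^r\sum_i\pi_i^{-\kappa}(c\pi_i)^{1+\kappa}=2^rc^{1+\kappa}.$$

(d) Draw $i$ and a sign uniformly. Return $N(\omega_i\pm\mathrm i/N)Y_i$, with $\bar Y=2N\bar Y_i$. The imaginary term has mean zero. It keeps the new factor $(\omega_i\pm\mathrm i/N)/2$ away from zero, so this factor has a local logarithm; $N$ is bounded in all applications. Since $\sum_i|\omega_i\pm\mathrm i/N|\le2$, the expectation in (4) is at most $2(2N)^\kappa2^rc^{1+\kappa}$. □

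Part (d) is the source of the exponent (3). Sampling one of $N$ branches costs only $N^{1/\gamma_0}$, because at each input the weights have absolute sum at most one.

**Lemma 2.** *Let $\zeta=(\zeta_1,\dots,\zeta_J)$ map $X$ into $[-h,h]^J$. Suppose that $\zeta_j=EZ_j$, where $Z_j$ is a real local function drawn in one step and $|Z_j|\le1$. Then, for $r'=J(2r+2)$ and every smooth $\Psi$ on $[-1,1]^J$,*
$$[\Psi(\zeta)]\le C_1\|\Psi\|_{C^{r'}},$$
*where $C_1$ depends only on $J,h,r$.*

*Proof.* For real $\lambda$ put $\mu=1+\lambda^2$. Let $N$ be Poisson with mean $\mu$, and take independent copies $Z_{jl}$ of $Z_j$. Then
$$e^{\mathrm i\lambda\zeta_j}=E\prod_{l\le N}\big(1+\mathrm i\lambda Z_{jl}/\mu\big).$$
Each factor has a local logarithm, uniformly in $\lambda$, and has modulus at most $(1+1/\mu)^{1/2}$. Take $\bar Y=(1+1/\mu)^{N/2}$. Generating $N$ from exponential waiting times gives $\tau=N+1$. The expectation in (4) is at most
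$$E\big\{(1+1/\mu)^N(2+N)^r\big\}=e\,E(2+N')^r\le C\mu^r,$$
where $N'$ is Poisson with mean $\mu+1$. Hence $[e^{\mathrm i\lambda\zeta_j}]\le C(1+\lambda^2)^r$.

Multiply $\Psi$ by a fixed smooth cutoff that is supported in $(-1,1)^J$ and equals one on $[-h,h]^J$. Expanding the product in a Fourier series gives
$$\Psi(\zeta)=\sum_{\nu\in\mathbb Z^J}\widehat\Psi_\nu e^{\mathrm i\pi\nu\cdot\zeta},\qquad |\widehat\Psi_\nu|\le C\|\Psi\|_{C^{r'}}\prod_j(1+|\nu_j|)^{-2r-2}.$$
Apply Lemma 1(b), and then Lemma 1(c) with probabilities proportional to $\prod_j(1+|\nu_j|)^{-2}$. □

The constant factors in this estimator are Fourier coefficients divided by their displayed bounds. They do not affect the course of the simulation, and their numerical evaluation is postponed to Section 3.4.

### 3.3. An Estimator of the Value Function

**Proposition 1.** *Under Assumptions 1 and 2 there is a constant $C$ such that, for every $i\ge0$, some real function $V_i$ satisfies $[V_i]\le C$ and $\|V_i-V\|\le2^{-i}$.*

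*Proof.* We construct a coarse solution whose residual is small in the sense of (4), and then correct it.

*Step 1: the coarse solution.* Let $y=(y_{jl})\in[-1,1]^{K\times n}$. Take independent signs $\varsigma_{jl}\in\{-1,1\}$ with means $y_{jl}$, and put $\bar\varsigma_j=n^{-1}\sum_l\varsigma_{jl}$. For a function $\Psi(z,q)$ define
$$\widehat B\Psi(z,y)=E\Psi(z,\bar\varsigma).$$
Its value when $y_{jl}=q_j$ for all $j,l$ is the Bernstein polynomial $B\Psi(z,q)$. We need three properties.

First, $\widehat B\Psi$ is affine in each $y_{jl}$. So if the $y_{jl}$ are themselves independent with means $q_j$, then $E\widehat B\Psi(z,y)=B\Psi(z,q)$.

Second,
$$\|\Psi-B\Psi\|_{C^{r'}}\le Cn^{-1/2}\|\Psi\|_{C^{r'+1}}. \tag{5}$$
This follows from the usual formula for derivatives of Bernstein polynomials (Lorentz, 1953). A derivative of $B\Psi$ is $1+O(1/n)$ times an average of the same derivative of $\Psi$, taken over points at mean distance $O(n^{-1/2})$ from $(z,q)$.

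Third, writing $\partial_j=\partial/\partial q_j$,
$$\frac{\partial\widehat B\Phi_s}{\partial y_{jl}}=\frac1nE\,\partial_j\Phi_s(z,\bar\varsigma)+O(n^{-2}).$$
For large $n$, therefore, $\widehat B\Phi_s$ is Lipschitz in $y$ in the sup norm with constant $\beta_1=(1+\beta)/2$.

Grow a random tree from $s$. Each node has $n$ independently simulated children for each of the $K$ alternatives. Put $\widehat V_0=0$ at every node, and let
$$\widehat V_{t+1}=\widehat B\Phi_s(z_s,y)$$
at a node with state $s$, where $y$ collects the values of $\widehat V_t$ at its children. For $t\le n+1$ these are local functions. They satisfy $|\widehat V_t|\le h$ and $|\widehat V_{t+1}-\widehat V_t|\le\beta_1^t$.

Define $U=E\widehat V_n$ and $q=PU$. The first property gives
$$E\widehat V_{n+1}(s)=B\Phi_s(z_s,q(s)).$$
Lemma 2 applies to $\zeta=(z_s,q(s))$.

*Step 2: the equation for the error.* All functions derived from $\Phi_s$ are evaluated at $(z_s,q(s))$ in this step. Define the linear operator
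$$\mathcal Df=\sum_j(B\partial_j\Phi_s)\,P_jf .$$
Define coefficients $c_\alpha$, for $\alpha\in\mathbb N_0^K$, as follows:

- $c_0=\Phi_s-U$;
- $c_\alpha=\partial_j\Phi_s-B\partial_j\Phi_s$ if $\alpha$ is the $j$th unit vector;
- $c_\alpha=\partial_q^\alpha\Phi_s/\alpha!$ if $|\alpha|\ge2$.

Note that $c_0=(\Phi_s-B\Phi_s)+E(\widehat V_{n+1}-\widehat V_n)$. By (5), Lemmas 1 and 2, and Cauchy's estimates,
$$[c_\alpha]\le C(n^{-1/2}+\beta_1^n)\quad(|\alpha|\le1),\qquad [c_\alpha]\le C\varrho^{-|\alpha|}\quad(|\alpha|\ge2), \tag{6}$$
with $C$ independent of $n$.

The error $e=V-U$ satisfies $\|e\|\le\|c_0\|/(1-\beta)$ by contraction. For large $n$, Taylor's formula applied to (2) gives
$$e=\mathcal De+\mathcal R(e),\qquad \mathcal R(f)=\sum_\alpha c_\alpha(Pf)^\alpha. \tag{7}$$

*Step 3: the linear part.* The coefficient $B\partial_j\Phi_s$ is the mean of the local function $\hat a_j=\widehat B\partial_j\Phi_s(z_s,y)$, where $y$ collects the values of $\widehat V_n$ at simulated children. Assumption 1 gives $\sum_j|\hat a_j|\le\beta$. In particular, $\mathcal D$ has norm at most $\beta$ in the sup norm.

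To represent $\mathcal D^tf(s)$, draw $\xi_1,\dots,\xi_t$ and follow all $K^t$ sequences of alternatives with these common innovations. At each node draw $(\hat a_j)_j$ independently. Weight each sequence by the product of its coefficients, and add the weights of sequences with the same endpoint. Each sequence separately has the correct law, so
$$\mathcal D^tf(s)=E\sum_{s'}\omega_{s'}f(s'),\qquad \sum_{s'}|\omega_{s'}|\le\beta^t .$$
The sum has at most $Ab^t$ terms.

Choose $\ell$ with $C_0A(b^{1/\gamma_0}\beta)^\ell\le1/2$. For $t\le\ell$ the weights are local and can be drawn in one step. If $[f]\le c$, Lemma 1(d) gives $[\mathcal D^\ell f]\le c/2$, and $[\mathcal D^tf]\le C_0Ac$ for $t<\ell$. Hence $[\mathcal D^{i\ell+t}f]\le2^{-i}C_0Ac$. Lemma 1(c), with probabilities $2^{-i-1}/\ell$, yields
$$[(I-\mathcal D)^{-1}f]\le C_2c,\qquad C_2=2\ell C_0^2A. \tag{8}$$
Neither $\ell$ nor $C_2$ depends on $n$.

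*Step 4: iteration.* Let $\delta>0$ be small, with $\delta\le1-\beta$ and $2C_0\delta\le\varrho$. Then choose $n$ so that the first bound in (6) is at most $\delta^2$.

Suppose that $[f]\le\delta$, so that $[(Pf)^\alpha]\le(C_0\delta)^{|\alpha|}$. By (6), each term of $\mathcal R(f)$ satisfies
$$[c_\alpha(Pf)^\alpha]\le C\delta^2\,2^{-|\alpha|-K}.$$
The numbers $2^{-|\alpha|-K}$ sum to one, so $[\mathcal R(f)]\le C_3\delta^2$, with $C_3$ independent of $\delta$ and $n$.

Put $\Gamma=(I-\mathcal D)^{-1}\mathcal R$. If $C_2C_3\delta\le1$, then $[f]\le\delta$ implies $[\Gamma f]\le\delta$ by (8). Also by (6), $\Gamma$ is Lipschitz in the sup norm on $\{\|f\|\le\delta\}$ with constant $C\delta/(1-\beta)$. Take $\delta$ small enough that this is at most $1/2$.

We have $\|e\|\le\delta$, and $\Gamma e=e$ by (7). Thus $e_i=\Gamma^i0$ satisfies $[e_i]\le\delta$ and $\|e_i-e\|\le2^{-i}$. Finally $[U]\le C_0$, so $V_i=U+e_i$ has the required properties. □

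### 3.4. From the Estimator to the Network

The next lemma is a standard type of result in fixed dimension. The proof is included to control the weights and the operation count.

**Lemma 3.** *Let $i\ge2m$, $\|\phi\|_{C^i([-1,1]^m)}\le1$, and $\delta\in(0,1/2)$. There is a network with one hidden layer that approximates $\phi$ within $\delta$ on $[-h,h]^m$. Its size, its weights, and the number of operations and evaluations of $\phi$ needed to compute it are at most $C\delta^{-c_m/i}$. Here $c_m$ depends only on $m$, and $C$ only on $m,i,h$.*

*Proof.* Multiply $\phi$ by a cutoff as in Lemma 2. The Fourier coefficients of order greater than $N$ have absolute sum $O(N^{m-i})$, which is $O(N^{-i/2})$. Take $N$ of order $\delta^{-2/i}$. The discrete Fourier transform on $(2N+1)^m$ grid points then gives all Fourier coefficients with total absolute error at most $\delta/2$. Their absolute sum is bounded.

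It remains to approximate $e^{\mathrm iy}$ for $|y|\le CN$. The function $\psi(y)=\sigma(y+1)-\sigma(y-1)$ has Fourier transform $\widehat\psi(\omega)=2\pi\sin\omega/\sinh\pi\omega$. Poisson summation gives
$$\Delta\sum_{l\in\mathbb Z}\psi(y-l\Delta)e^{\mathrm il\Delta}=\sum_{l\in\mathbb Z}\widehat\psi(1+2\pi l/\Delta)\,e^{\mathrm i(1+2\pi l/\Delta)y}.$$
Both $\psi$ and $\widehat\psi$ decay exponentially, and $\widehat\psi(1)\ne0$. Take $1/\Delta$ of order $\log(1/\delta)$, and keep the terms on the left with $|l\Delta|\le C(N+\log(1/\delta))$. Dividing by $\widehat\psi(1)$ approximates $e^{\mathrm iy}$ to any prescribed multiple of $\delta$. □

*Proof of Theorems 1 and 2.* Under Assumption 3, restrict attention to the span of $X$, with the norm whose unit ball is the convex hull of $X\cup(-X)$. Every $z_s$ is then 1-Lipschitz, so the hypothesis of Theorem 2 holds with $L=2$. It suffices to obtain error $C\epsilon$ for small $\epsilon$. Put $H=\epsilon^{-2/r}$.

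*Truncation.* By Proposition 1 and Lemma 1, there is a real function $f$ with $\|f-F\|\le\epsilon$ and $[f]\le C$. Run its estimator, aborting as soon as $1+\tau>H$. Set $Y'=0$ if the run is aborted or if $\bar Y^\kappa>1/\epsilon$. Otherwise set $Y'=\operatorname{Re}Y$. By (4) and Lemma 1(a),
$$\|EY'-f\|\le C\epsilon,\qquad |Y'|\le\epsilon^{1-\gamma_0},\qquad EY'(x)^2\le C\epsilon^{-(1-\kappa)/\kappa}=C\epsilon^{2-\gamma_0}.$$

*Averaging.* By Bernstein's inequality, the average of $J$ independent copies of $Y'(x)$ is within $\epsilon$ of its mean except with probability $2\exp(-cJ\epsilon^{\gamma_0})$.

A retained run visits only states within $CH$ transitions of $s$. So $Y'$ and $EY'$ are Lipschitz with constant $L'=C\epsilon^{1-\gamma_0}HL^{CH}$. The set $X$ has an $(\epsilon/L')$-net with at most $(3L'/\epsilon)^p$ points, and the logarithm of this number is at most $CpH\log L$. A union bound shows that
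$$J=\lceil CpH\epsilon^{-\gamma_0}\log L\rceil$$
copies give uniform error $C\epsilon$ with probability at least $1-\epsilon$.

It remains to implement each retained copy with error $C\epsilon$. Put $\epsilon'=\epsilon^{\gamma_0}/H$.

*Constant factors.* The nontrivial constant factors are normalized Fourier coefficients from Lemma 2. For $|\alpha|\ge2$, Cauchy's formula identifies $\varrho^{|\alpha|}\partial_q^\alpha\Phi_s/\alpha!$ with a Fourier coefficient in $\vartheta$ of $\Phi_s(z,q+\varrho e^{\mathrm i\vartheta})$. So every such factor is a Fourier coefficient of a function of at most $k+2K$ variables, times a fixed polynomial in $|\nu|$. These functions have uniformly bounded derivatives of each order.

A factor with $|\nu|>1/\epsilon'$ is therefore $O(\epsilon')$ and can be replaced by zero. The others are computed within $\epsilon'$ by the discrete Fourier transform of Lemma 3. With $i$ large, this takes $CH$ operations each. Project the results onto the unit disk. The copy changes by at most $C\bar YH\epsilon'\le C\epsilon$.

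*The two layers.* The copy now has the form
$$a\,e^{y_1(x)}\cos y_2(x),\qquad |a|\le\epsilon^{1-\gamma_0},\quad y_1\le0,\quad |y_1|,|y_2|\le CH .$$
Each of $y_1,y_2$ is a constant plus a sum of at most $H$ local functions. By Lemma 3 with $i$ large, each local function is approximated within $\epsilon'$ by $CH$ neurons. These neurons form the first hidden layer. They give $y_1$ and $y_2$ within $\epsilon^{\gamma_0}$.

Extend the exponential from $(-\infty,0]$ to a function on $\mathbb R$ with bounded derivatives of all orders. After rescaling to the unit square, $e^{y_1}\cos y_2$ has $C^i$ norm at most $CH^i$. Apply Lemma 3 with $m=2$, $\delta$ of order $\epsilon^{\gamma_0}H^{-i}$, and $i$ large. This gives accuracy $\epsilon^{\gamma_0}$ with $CH^{c_2+1}$ neurons, which form the second hidden layer. The total error in the copy is at most $C|a|\epsilon^{\gamma_0}\le C\epsilon$.

Each copy thus uses at most $CH^c$ transitions, neurons, weights, and operations, where $c$ is an absolute constant. Choose $r$ so that $\gamma_0+2(c+1)/r\le\gamma$. This proves Theorem 2.

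Under Assumption 3, the linear indices merge into the first layer at a cost of $Cp$ weights and operations per neuron. The bounds on the weights follow from Lemma 3. This proves Theorem 1. □

### 3.5. Posterior Accuracy

Consider a standard logit model and a sample of $n$ decisions at observed states. The input attached to a decision may contain common parameters, individual coefficients, and latent states. Use Theorem 1 to approximate the at most $nK$ relevant functions $P_jV(s;\cdot)$ within $\epsilon$.

Every log choice probability then changes by at most $2\epsilon$. The joint posterior density of parameters and latent variables changes by a factor in $[e^{-4n\epsilon},e^{4n\epsilon}]$, for every prior. With $\epsilon=\delta/(4nK)$, the approximate posterior is within $\delta$ of the exact one in total variation, with probability at least $1-\delta$. The presolving time is polynomial in $p$, $n$, and $1/\delta$. This statement concerns the target of the posterior simulator and not its mixing time.

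## 4. LOWER BOUNDS

Fix $\beta\in(0,1)$, $K\ge2$, and any analytic surplus function $G$. Let $\mathcal M(R,b)$ be the class of standard models with $|u_j|\le R$ and $N_t\le2Kb^t$. Theorem 1 applies uniformly to this class.

Every example has an absorbing state $\dagger$ with zero utility and hence zero value. At the initial state $s_0$, all alternatives except the first lead to $\dagger$. The target is
$$F=P_1V(s_0;\cdot)-P_2V(s_0;\cdot)=P_1V(s_0;\cdot).$$

Put $g(y)=G(y,0,\dots,0)$. This is the value of a state in which the first alternative pays $y$, the others pay zero, and the next state is $\dagger$. The function $g$ is analytic and $g(y)-\max(y,0)$ is bounded, so $g$ is not a polynomial.

### 4.1. The Exponent and Fixed Bases

**Theorem 3.**

*(a) Let $b\in[1,K]$, $\gamma<\gamma^*$, and $a\ge0$. There is $R$ such that, along a sequence $\epsilon\to0$, the class $\mathcal M(R,b)$ contains at least $\exp(p^a\epsilon^{-\gamma})$ models on a common domain $X\subset\mathbb R^p$ whose targets are pairwise more than $2\epsilon$ apart. If $\gamma^*=2$, any $R>0$ will do.*

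*(b) For every $R>0$ and integer $d\ge1$, there are $\epsilon,c>0$ and domains $X\subset\mathbb R^p$ with $p\to\infty$ for which the following holds. A linear space that comes within $\epsilon$ of every target from $\mathcal M(R,1)$ on $X$ has dimension at least $cp^d$.*

By (a), no encoding with $Cp^a\epsilon^{-\gamma}$ bits works at all utility scales when $\gamma<\gamma^*$. The same conclusion holds for logistic networks of any fixed depth with $Cp^a\epsilon^{-\gamma}$ nonzero weights bounded as in Theorem 1. Indeed, rounding encodes such a network with $W$ weights in $O(pW\log(W/\epsilon))$ bits. Part (b) applies to any basis chosen without reference to the model, including Smolyak polynomials.

*Proof.* Let $m$ be a power of two. Take orthogonal vectors $\mathbf h_1,\dots,\mathbf h_{m-1}\in\{-1,1\}^m$ with zero sums, for example rows of a Hadamard matrix. Let $X$ be the product of $d$ unit simplices in $\mathbb R^m$, so that $p=dm$. Constants are linear functions on $X$.

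Choose $y_0\in(-R,R)$ with $g^{(d)}(y_0)\ne0$. For small $\lambda>0$ and $\mathbf j\in\{1,\dots,m-1\}^d$, put
$$f_{\mathbf j}(x)=g\Big(y_0+\lambda\sum_{l=1}^d\mathbf h_{j_l}\cdot x_l\Big).$$
Each of these $N=(m-1)^d$ functions is a target from $\mathcal M(R,1)$.

Give the vertices of $X$ the uniform measure. Let $\Pi$ be the orthogonal projection that removes the mean in each of the $d$ blocks. Expanding in the signs $\mathbf h_{j_l}\cdot x_l$ gives
$$\Pi f_{\mathbf j}=\eta\prod_l\mathbf h_{j_l}\cdot x_l,\qquad \eta=\lambda^d\big(g^{(d)}(y_0)+o(1)\big)\ne0 .$$
The number $\eta$ does not depend on $m$, and the $N$ products are orthonormal.

For (b), the average squared distance of $N$ orthonormal vectors from a space of dimension $n$ is at least $1-n/N$. Accuracy $|\eta|/2$ therefore requires $n\ge3N/4$.

For (a), suppose first that $\gamma^*=2$. Given a set $E$ of multi-indices, let the transition from $s_0$ draw $\mathbf j$ uniformly. It moves to a state with value $f_{\mathbf j}$ if $\mathbf j\in E$, and to $\dagger$ otherwise. The target is $F_E=N^{-1}\sum_{\mathbf j\in E}f_{\mathbf j}$, and
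$$\|F_E-F_{E'}\|\ge|\eta|\,|E\triangle E'|^{1/2}/N .$$
By the Gilbert–Varshamov bound, there are at least $e^{N/8}$ sets whose pairwise symmetric differences have size at least $N/4$. Take $\epsilon=|\eta|/(5\sqrt N)$. Then $N$ is of order $\epsilon^{-2}$ and $p\le C\epsilon^{-2/d}$. Choosing $d$ with $2a/d<2-\gamma$ proves the claim.

Now suppose that $\gamma^*>2$, and let $\alpha=\log b/\log K$. After $s_0$, the model runs through periods $t=0,\dots,T-1$. Call $t$ *active* if $\lfloor\alpha(t+1)\rfloor>\lfloor\alpha t\rfloor$. There are $m=\lfloor\alpha T\rfloor$ active periods. The state records the date and the choices made in active periods, so $N_t\le Kb^t+1$.

Let $X$ be the product of $m$ unit simplices in $\mathbb R^K$. The utility vector is $Rx_l$ in the $l$th active period and zero in inactive periods. At date $T$ there are $K^m$ states. In state $\mathbf j$, every alternative pays $y_{\mathbf j}\in\{0,\eta\}$ and leads to $\dagger$. Here $\eta\le1$ is chosen below. Denote the target by $F_y$.

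At $y=0$ the value depends on the state only through the date. The choice probabilities in the $l$th active period are therefore $\nabla G(Rx_l)$. Let $Q$ be the stochastic matrix whose rows are these probabilities at the $K$ vertices of the simplex. Given $\delta\in(0,1/2)$, take $R$ so large that the diagonal entries of $Q$ are at least $1-\delta$. Then $\|Q^{-1}\|_\infty\le(1-2\delta)^{-1}$.

On the vertices of $X$,
$$F_y-F_0=\beta^TQ^{\otimes m}y+\text{remainder}.$$
With $t$ periods to go, values change by at most $\beta^t\eta$. The largest remainder $r_t$ at that date thus satisfies $r_0=0$ and $r_t\le\beta r_{t-1}+C\beta^{2t}\eta^2$. Hence $r_T\le C'\beta^T\eta^2$, with $C'\ge1$ independent of $T$. Taking $\eta=(1-2\delta)^T/4C'$ gives, for $y\ne y'$,
$$\|F_y-F_{y'}\|\ge\beta^T\eta\big((1-2\delta)^T-2C'\eta\big)=\big(\beta(1-2\delta)^2\big)^T/8C' .$$
There are $2^{K^m}$ models, with $K^m\ge b^T/K$ and $p\le KT$. Choose $\delta$ so that $b\,(\beta(1-2\delta)^2)^\gamma>1$, and let $T\to\infty$. □

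### 4.2. One Hidden Layer

A *ridge function* has the form $f(w\cdot x)$, with $f$ measurable and locally bounded. A network with one hidden layer is a sum of ridge functions, whatever its weights and activation functions.

**Theorem 4.** *For every $a>0$ there are $R$, $C$, and a sequence of optimal stopping models in $\mathcal M(R,1)$, with accuracies $\epsilon\to0$ and $p\le C\log(1/\epsilon)$, such that every sum of at most $\epsilon^{-a}$ ridge functions has uniform error greater than $\epsilon$.*

On the same models, Theorem 1 gives two hidden layers with $O(\epsilon^{-\gamma})$ neurons for every $\gamma>2$.

Let $\mathbb B$ be the unit ball of $\mathbb R^d$, $d\ge3$. Below, expectations over $x=(x_1,\dots,x_m)$ and $L^2$ norms refer to the uniform distribution on $\mathbb B^m$.

**Lemma 4.** *Let $\chi$ be smooth, radial, and supported in the interior of $\mathbb B$, with $E\chi=0$. Let $F$ be continuous on $\mathbb B^m$ and radial in each block. If $\widehat F$ is a sum of $n\le d^m/2$ ridge functions, then*
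$$\|F-\widehat F\|_2\ \ge\ \frac{\big|E\,F(x)\prod_i\chi(x_i)\big|}{\sqrt2\,\|\chi\|_2^m}.$$

*Proof.* By Newton's theorem, $\chi=\Delta\psi$ for a smooth radial $\psi$ supported in the interior of $\mathbb B$.

For $w=(w_1,\dots,w_m)$, write $w^\otimes=w_1\otimes\dots\otimes w_m\in\mathbb R^{d^m}$. Let $\Pi$ be the orthogonal projection onto the complement of the span of the tensors $w^\otimes$ of the $n$ ridge directions. Put
$$Q(w)=|\Pi w^\otimes|^2,\qquad \theta=\operatorname{rank}(\Pi)/d^m\ge1/2 .$$
The polynomial $Q$ is homogeneous and vanishes at every ridge direction. It satisfies $0\le Q\le\prod_i|w_i|^2$. Its average over independent rotations of the blocks is $\theta\prod_i|w_i|^2$.

Consider the test function $\Theta=Q(\nabla)\prod_i\psi(x_i)$. The operator $Q(\nabla)$ annihilates each of the ridge functions in the sense of distributions, so $E\widehat F\Theta=0$. Averaging over rotations gives
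$$EF\Theta=\theta\,EF\prod_i\chi(x_i).$$
Plancherel's theorem, the bound $Q^2\le Q\prod_i|w_i|^2$, and the same averaging give $\|\Theta\|_2^2\le\theta\|\chi\|_2^{2m}$. Apply the Cauchy–Schwarz inequality to $E(F-\widehat F)\Theta$. □

*Proof of Theorem 4.*

*Step 1: a function that is not entire.* For $\vartheta\in\{0,1/2\}$, define $\Lambda_\vartheta$ by
$$\Lambda_\vartheta(y)=g\big(y+\beta\vartheta\Lambda_\vartheta(y)\big).$$
Since $0\le g'\le1$, this defines a real analytic function on $\mathbb R$.

Suppose that $\Lambda_0=g$ and $\Lambda_{1/2}$ were both entire. Then $y+\beta\Lambda_{1/2}(y)/2$ and $y-\beta g(y)/2$ would be mutually inverse entire functions. They would be affine, and so would $g$, which is false.

Fix $\vartheta$ such that $\Lambda=\Lambda_\vartheta$ is not entire. Its Taylor series $\sum_l\Lambda^{[l]}y^l$ at zero has a finite radius of convergence $\rho>0$. In particular, $|\Lambda^{[m]}|\ge(2\rho)^{-m}$ for infinitely many $m$.

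*Step 2: the models.* Let $w$ be uniform on the unit sphere of $\mathbb R^d$, and put $c_d=E\max(w_1,0)$. For $x_1\in\mathbb B$ define the radial function
$$\phi(x_1)=\frac{d}{c_dR}\,E\,g(Rw\cdot x_1)-d .$$
As $R\to\infty$, $\phi$ converges uniformly to $-D$, where $D=d(1-|x_1|)$.

Take $X=\mathbb B^m\times\{1\}$, $R\ge\max\{d,2d/(\beta c_d)\}$, and $\lambda\in(0,1]$. The first alternative at $s_0$ leads to a state $s_1$. There the first alternative pays $-\lambda d$, while the others pay zero and lead to $\dagger$. After the first alternative, the process moves as follows:

- with probability $\vartheta$, it returns to $s_1$;
- with probability $\lambda d/(\beta c_dR)$, it moves to a state $(i,w)$, with $i$ uniform on $\{1,\dots,m\}$ and $w$ uniform on the sphere;
- otherwise, it moves to $\dagger$.

In state $(i,w)$ the first alternative pays $Rw\cdot x_i$, the others pay zero, and the next state is $\dagger$. This is a stopping problem with $N_t\le2$. Equation (1) at $s_1$ gives the target
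$$F_\lambda(x)=\Lambda\big(\lambda\bar\phi(x)\big),\qquad \bar\phi(x)=\frac1m\sum_i\phi(x_i).$$

*Step 3: the test function.* Fix a smooth $\chi_0$ supported in $(0,1)$, with $\int\chi_0=0$ and $\int y\chi_0(y)\,dy=-2$. The variable $D$ has density $(1-y/d)^{d-1}$, which is at least $1/e$ on $[0,1]$. Put
$$\chi=\chi_0(D)\,(1-D/d)^{1-d}.$$
Then $E\chi=0$, and $\|\chi\|_2\le C_\chi$ with $C_\chi$ independent of $d$. For $R$ large in terms of $d$, we also have $E\chi\phi\ge1$, and $|\phi|\le2$ on the support of $\chi$.

Let $\lambda_0=\min\{1,\rho/4\}$ and
$$I(\lambda)=E\,\Lambda(\lambda\bar\phi)\prod_i\chi(x_i).$$
This function is holomorphic on a neighborhood of the disk $|\lambda|\le\lambda_0$, and it is bounded by $CC_\chi^m$ on that disk. Since $E\chi=0$, its Taylor coefficients of order below $m$ vanish. The coefficient of order $m$ is
$$\Lambda^{[m]}\,m!\,m^{-m}(E\chi\phi)^m .$$
Its modulus is at least $(2e\rho)^{-m}$ for infinitely many $m$.

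Apply the two-constants theorem (Ransford, 1995) to $I(\lambda)/\lambda^m$ on the disk slit along $[\lambda_0/2,\lambda_0]$. The harmonic measure of the slit seen from zero is an absolute constant $\omega\in(0,1)$, so
$$(2e\rho)^{-m}\le\Big(\max_{\lambda_0/2\le\lambda\le\lambda_0}\frac{|I(\lambda)|}{\lambda^m}\Big)^{\omega}\Big(\frac{CC_\chi^m}{\lambda_0^m}\Big)^{1-\omega}.$$
For each of these $m$, some $\lambda\in[\lambda_0/2,\lambda_0]$ therefore has $|I(\lambda)|\ge c^m$, where $c>0$ does not depend on $d$ or $R$.

*Step 4: conclusion.* By Lemma 4, every sum of at most $d^m/2$ ridge functions differs from $F_\lambda$ by more than $c_1^m$, where $c_1\in(0,1)$ does not depend on $d$. Choose $d\ge3$ with $d>2c_1^{-a}$, and then choose $R$. With $\epsilon=c_1^m$ we have $\epsilon^{-a}\le d^m/2$ and $p=dm+1\le C\log(1/\epsilon)$. □

To sum up, the accuracy exponent for presolving a standard DDCM, in the worst case over utility scales, is set by the discount factor and by how fast choices can spread the state. It does not depend on the dimension of the state or of the parameters. Two hidden layers attain this exponent, while one hidden layer and fixed bases do not.

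These results have limits. The constant in Theorem 1 is enormous, because a local function involves about $(Kn)^n$ states, so the algorithm establishes a rate and is not a practical procedure. The optimal power of $p$ is not determined, nor is the exponent at a fixed small $R$ when $b\beta^2>1$. Shocks with a nonanalytic surplus, such as the truncated normal shocks in one of Norets's examples, are not covered. Whether gradient training finds networks of comparable size also remains open.
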